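\documentclass[11pt]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\nR}{\nabla \mathcal{R}}
\newcommand{\Desc}{\mathrm{Descent}}
\newcommand{\dist}{\operatorname{dist}}

\title{Square-Root Acceleration of Momentum for Non-Convex Local Smooth Functions: Tameness is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
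On convex functions, momentum replaces the complexity of gradient descent by its square root. We prove that convexity can be replaced by tameness, a property of semi-algebraic functions and of analytic functions on a ball. The optimizer is a deterministic restarted Momentum with a Lyapunov linesearch and nested quadratic anchors, and it needs no constant of the problem. On a tame family of $L$-smooth functions with initial gap $\Delta_0$, it finds an $\epsilon$-critical point with $\mathcal{O}(\sqrt{L\Delta_0}/\epsilon)$ gradients. This is the optimal order for convex functions. The hidden constant depends only on the family. As a consequence, for every Lojasiewicz exponent $\alpha<1/2$ the iterates converge as $n^{-2\alpha/(1-2\alpha)}$, the square of the classical rate. Under the Polyak-Lojasiewicz inequality, the cost depends on the square root of the condition number from the first iteration, without uniqueness of the minimum. The proof combines a discrete virial identity with a Sard-type theorem obtained from Lipschitz stratifications.
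\end{abstract}

\noindent\textbf{AMS classification.} 90C26, 90C60, 65K05, 03C64, 32S60

\section{Introduction}
\label{intro}

\paragraph*{Two families of rates}
~~\\
Let $\R:\Rb^N\to\Rb$ be a cost function whose gradient is $L$-Lipschitz on the region of interest. Outside the convex case, the speed of an optimizer near a critical point $\theta^*$ is usually derived from the Lojasiewicz inequality
\begin{equation}
	\|\nR(\theta)\| \geq c\,|\R(\theta)-\R(\theta^*)|^{1-\alpha}.
	\label{loj}
\end{equation}
Two families of bounds on the distance to $\theta^*$ after $n$ gradient evaluations appear in the literature. Up to constants, they are:
\begin{itemize}
	\item the rates of Gradient Descent (GD), namely $\exp(-nc^2/L)$ for $\alpha=\frac12$ and $n^{-\frac{\alpha}{1-2\alpha}}$ for $\alpha<\frac12$. They require no convexity \cite{Absil,AttouchBolte}.
	\item The accelerated rates, namely $\exp(-nc/\sqrt L)$ and $n^{-\frac{2\alpha}{1-2\alpha}}$. Restarted inertial methods reach them on convex functions, where they are optimal \cite{NemNes,Roulet}.
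\end{itemize}
The same gap separates the costs of reaching $\|\nR\|\leq\epsilon$ from an initial gap $\Delta_0$. The optimal order is $L\Delta_0/\epsilon^2$ for general functions \cite{CarmonI} and $\sqrt{L\Delta_0}/\epsilon$ for convex ones \cite{CarmonII,KimFessler}.

\paragraph*{Momentum review}
~~\\
For non-convex functions, what is known about the methods of Polyak \cite{Polyak} and Nesterov \cite{Nesterov} depends on what is added to \eqref{loj}:
\begin{itemize}
	\item With no further assumption, the iterates converge, but the proved rates are those of GD \cite{iPiano,Josz}. Bensaid, Po\"ette and Turpault \cite{BPT} obtain such rates for local smooth functions, without knowing $L$, through a linesearch on the mechanical energy. They point out that their exponential rate contains $c^2$ where acceleration would give $c$. This observation is our starting point.
	\item If $\R$ is $C^2$ and $\alpha=\frac12$, acceleration holds \textbf{in a small neighborhood of the minima}, where the Hessian governs the dynamics \cite{Kassing,Feng}.
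	\item Global acceleration is known when \textbf{the gradient is correlated with the direction to a minimum}, as in quasar-convexity \cite{Hinder} or aiming conditions \cite{Hermant}. Such conditions limit how much a valley can turn.
	\item If the second or third derivatives are Lipschitz, inertial methods reach an $\epsilon$-critical point in about $\epsilon^{-7/4}$ or $\epsilon^{-5/3}$ steps \cite{Guilty,LiLin}.
\end{itemize}
Some additional hypothesis is unavoidable. On the whole class of $L$-smooth Polyak-Lojasiewicz (PL) functions, in arbitrary dimension, the order of GD cannot be improved \cite{Yue}. Lower bounds for other exponents are given in \cite{Masiha}.

\paragraph*{Other ways to go faster}
~~\\
Under a Lipschitz Hessian, cubic Newton methods have better exponents than both families above \cite{Zhou}. They can be simulated by finite differences, at the price of $N$ gradients per step and an $N\times N$ matrix. Long gradient steps give nearly linear local convergence for smooth functions with fourth-order growth \cite{DDJ}. In dimension two, a subdivision method finds an $\epsilon$-critical point with $\mathcal{O}(1/\epsilon)$ values \cite{Hollender}. None of these results covers all exponents in all dimensions when only the gradient is Lipschitz.

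In applications, \eqref{loj} is almost never checked by hand. It holds because $\R$ is tame: semi-algebraic, analytic, or built from such pieces \cite{Kurdyka}. Tameness contains much more information than \eqref{loj}, and the lower bounds above use functions of growing complexity. We therefore ask: \textbf{does tameness alone allow a momentum method to reach the accelerated rates?}

\paragraph*{Our Results}
~~\\
The answer is yes.
\begin{enumerate}
	\item In section \ref{building}, we build \textbf{Anchored Momentum}. It uses values and gradients of $\R$, and knows neither $L$, $c$, $\alpha$ nor any description of $\R$.
	\item In theorem \ref{complexity_th}, we prove that it reaches an $\epsilon$-critical point with \textbf{$\mathcal{O}(\sqrt{L\Delta_0}/\epsilon)$ gradients, uniformly on every tame family}. The linesearch uses a logarithmic number of function values per gradient (theorem \ref{values_th}).
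	\item In theorem \ref{rates_th}, we prove convergence of the iterates with the \textbf{accelerated rate for every Lojasiewicz exponent}. The limit may be degenerate, non-isolated, or a saddle. Corollary \ref{pl_cor} gives \textbf{global acceleration under PL}.
	\item In section \ref{analysis_tame}, we prove the geometric fact that replaces convexity. Outside a bounded number of thin bands of levels, a tame function can be decreased along a Lipschitz vector field with uniform bounds (theorem \ref{virial_th}).
\end{enumerate}
To our knowledge, the rates in points 2 and 3 were not known for any first-order method under these assumptions. The constant attached to a family is not explicit and may depend on $N$. This is discussed in section \ref{hyperparameters}.

\section{Building the Optimizer from a Virial Identity}
\label{building}

We first explain the mechanism in continuous time. This explanation is only a guide and is not used in the proofs.

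\paragraph*{ODE Framework}
~~\\
Release a particle at rest, without friction, at the level $t$ of a potential $G$:
\begin{equation*}
	z'=-v, \qquad v'=\nabla G(z).
\end{equation*}
As long as $G$ has decreased by at most $d$, conservation of energy gives $\|v\|^2\leq 2d$. For any vector field $X$ we have the virial identity
\begin{equation}
	\big(X(z)\cdot v\big)' = X(z)\cdot\nabla G(z)-v\cdot DX(z)\,v.
	\label{virial_ode}
\end{equation}
Suppose that on a ball of radius $r$ we have $\|X\|\lesssim r$, $\|DX\|\lesssim 1$, and $X\cdot\nabla G\gtrsim\delta$ near the level $t$. While $d\ll\delta$, the right hand side of \eqref{virial_ode} is at least of order $\delta$, whereas $|X\cdot v|\lesssim r\sqrt\delta$. So a particle that stays in the ball \textbf{loses a height of order $\delta$ in a time of order $r/\sqrt\delta$}. This is the scaling of a free fall, and it is the source of the square root. The argument goes back to Chetaev's work on instability, and Palamodov \cite{Palamodov} built fields of a related kind for analytic potentials.

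For a convex function, $X(z)=z-z^*$ works. For a tame function we will find a curved field, except at a few exceptional levels. These levels depend on the ball, and the gradient need not be small there. The algorithm has to cross them without leaving the ball.

\paragraph*{Discretization}
~~\\
A \emph{run} of length $T$ on $G$, with time step $\eta$, starts from a point $z_0$ with $v_0=0$. For $0\leq n<T$ it computes
\begin{equation}
	\left\{
	\begin{array}{l}
		y_n = z_n-\beta_n\eta v_n, \qquad g_n=\nabla G(y_n),\\
		v_{n+1} = v_n+\eta g_n,\\
		z_{n+1} = \text{whichever of } y_n-\eta^2g_n \text{ and } z_n-\eta v_n \text{ has the smaller value of } G.
	\end{array}
	\right.
	\label{run}
\end{equation}
With $\beta_n=1$ and the first candidate, this is Nesterov's method without friction. The \emph{gain} of a complete run is $d=G(z_0)-G(z_T)$.

The coefficient $\beta_n\in[0,1]$ is found by bisection, in the spirit of \cite{Hinder,NGGD}. Put
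\begin{equation*}
	p_n=\max\big(0,\,G(z_n)-G(z_n-\eta v_n)\big), \qquad \psi(\beta)=G(z_n-\beta\eta v_n)-G(z_n)+\beta p_n.
\end{equation*}
Then $\psi(0)=0\leq\psi(1)$. Starting from $[a,b]=[0,1]$, we halve the interval $\lceil\log_2T\rceil$ times while keeping $\psi(a)\leq0\leq\psi(b)$, and we set $\beta_n=a$. In particular $G(y_n)\leq G(z_n)$. Each iteration then checks two \emph{Lyapunov tests}:
\begin{equation}
	G(y_n-\eta^2g_n)\leq G(y_n)-\frac{\eta^2}{2}\|g_n\|^2, \qquad \eta\, g_n\cdot v_n\leq p_n+\frac{\|v_n\|^2}{2T}.
	\label{tests}
\end{equation}
They bound the kinetic energy by the gain. As in \cite{BPT}, the time step is reduced when the energy control fails.

\paragraph*{Anchored Momentum}
~~\\
The central routine is $\Desc(F,x,\epsilon,\Delta,i)$, where $i\geq0$ is the depth of the call. It looks for a point $y$ that satisfies the \emph{exit condition}
\begin{equation}
	\|\nabla F(y)\|\leq\epsilon \qquad\text{or}\qquad F(y)\leq F(x)-\Delta.
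	\label{exit}
\end{equation}
It attaches a quadratic anchor at $x$ and sets
\begin{equation}
	\omega=\frac{\epsilon^2}{8\Delta},\quad G=F+\frac\omega2\|\cdot-x\|^2,\quad r=\frac{4\Delta}{\epsilon},\quad \Delta'=\frac{\Delta}{4^{i+2}},\quad T=\left\lceil\frac{r}{\eta\sqrt{\Delta'}}\right\rceil.
	\label{parameters}
\end{equation}
Starting from $z=x$, it repeats the following \emph{round}:
\begin{enumerate}
	\item Launch a run of length $T$ on $G$ from $z$. As soon as some $y_n$ satisfies \eqref{exit}, return it. Note that $y_0=z$.
	\item If the run is complete with gain $d\geq\Delta'$, set $z=z_T$.
	\item If it is complete with gain $d<\Delta'$, set $z=\Desc(G,z_T,\epsilon/2,\Delta',i+1)$.
\end{enumerate}
The recursive call crosses the exceptional levels. It works on $G$ and not on $F$, so the anchor at $x$ remains in force. Proximal terms around an inertial method are familiar from Catalyst \cite{Catalyst}, and accumulated proximal terms from recursive regularization \cite{AllenZhu}. There they serve to make the subproblem strongly convex. Here the anchor may be far too weak for that, and its purpose is confinement.

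Finally, let $\theta_0$ be a non-critical point, let $\eta=\eta_{init}>0$, and put $\epsilon_j=2^{-j}\|\nR(\theta_0)\|$. The \emph{stage} $j\geq1$ starts with $\theta=\theta_{j-1}$ and $k=1$, and repeatedly calls $\Desc(\R,\theta,\epsilon_j,(k\eta\epsilon_j)^2,0)$:
\begin{itemize}
	\item if a Lyapunov test fails at any depth, the whole call is discarded and $\eta$ is halved;
	\item otherwise $\theta$ becomes the returned point. If $\|\nR(\theta)\|\leq\epsilon_j$, the stage ends with $\theta_j=\theta$. If not, $k$ is doubled.
\end{itemize}
Appendix \ref{appendix_algorithms} contains the pseudo-code.

\section{Analysis of Anchored Momentum}
\label{analysis_momentum}

We write $S=\{\R\leq\R(\theta_0)\}$ and $\Delta_0=\R(\theta_0)-\inf\R$. Throughout, $K\subset\Rb^N$ is a closed convex set with non-empty interior. We refer to \cite{DriesMiller} for o-minimal structures.

\begin{definition}[Tame family]
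	A family $(\R_p)_{p\in\mathcal P}$ of $C^1$ functions on $\Rb^N$, with $\mathcal P\subset\Rb^m$, is tame on $K$ if the map $(p,\theta)\mapsto\R_p(\theta)$ on $\mathcal P\times K$ is definable in a polynomially bounded o-minimal structure on the real field.
\end{definition}

Every semi-algebraic family of $C^1$ functions is tame on $\Rb^N$. If $\mathcal P$ is a compact box and $K$ is a ball, every family that is jointly analytic on $\Rb^m\times\Rb^N$ is tame on $K$. So is every composition of such analytic maps with $C^1$ semi-algebraic maps. An example is the loss of a fixed network with sigmoid, tanh or gelu activations and a quadratic, cross-entropy, Huber or squared hinge criterion, where $p$ is the data set. A single function is a family with one element.

\begin{assumption}
	$\R$ is bounded below and belongs to a family that is tame on some $K\supset S$.
	\label{tame}
\end{assumption}

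\begin{assumption}
	$\nR$ is Lipschitz on $\Rb^N$.
	\label{global}
\end{assumption}

\begin{assumption}
	$\nR$ is locally Lipschitz and $\R$ is coercive.
	\label{local}
\end{assumption}

Under \ref{global}, $L$ is a global Lipschitz constant of $\nR$. Under \ref{local}, it is a Lipschitz constant on a ball containing all points at distance at most
\begin{equation}
	\eta_{init}\sqrt{11\Delta_0}+\eta_{init}^2\max_S\|\nR\|+\operatorname{diam}S
	\label{radius}
\end{equation}
from $S$. In both cases we enlarge $L$, if needed, so that $L\geq\eta_{init}^{-2}$. We put $J=\log_2(3\eta_{init}\sqrt L)$, which will bound the total number of halvings of $\eta$.

Our main result is the following.

\begin{theorem}
	Assume \ref{tame}, and either \ref{global} or \ref{local}. There is a constant $C$, depending only on the tame family and on $K$, with the following properties.
	\begin{itemize}
		\item The stage $j$ ends, with $\R(\theta_j)\leq\R(\theta_{j-1})$, after at most
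		\begin{equation}
			C\left(1+J_j+\frac{\sqrt{L\,(\R(\theta_{j-1})-\R(\theta_j))}}{\epsilon_j}\right)
			\label{stage_cost}
		\end{equation}
		gradient evaluations. Here $J_j$ counts the halvings of $\eta$ in this stage, and $\sum_jJ_j\leq J$.
		\item For every $0<\epsilon<\epsilon_0$, a point with $\|\nR\|\leq\epsilon$ is obtained after at most
		\begin{equation*}
			C\left(J+\frac{\sqrt{L\Delta_0}}{\epsilon}\right)
		\end{equation*}
		gradient evaluations.
	\end{itemize}
	\label{complexity_th}
\end{theorem}
\begin{proof}
	The proof is in appendix \ref{appendix_momentum}.
\end{proof}

We call $\R$ Lojasiewicz if every critical point $\theta^*\in S$ has a neighborhood where \eqref{loj} holds with some $c>0$ and $\alpha\in\,]0,\frac12]$. A larger exponent can always be replaced by $\frac12$. Under \ref{tame} this property is automatic when $S$ lies in the interior of $K$ \cite{Kurdyka}. Let $\theta(n)$ be the last $\theta_j$ obtained within $n$ gradient evaluations.

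\begin{theorem}
	Assume \ref{tame}, \ref{local} and that $\R$ is Lojasiewicz. Then $(\theta_j)$ has finite length and converges to a critical point $\theta^*$. Let $\alpha$ and $c$ be Lojasiewicz coefficients at $\theta^*$.
	\begin{itemize}
		\item If $\alpha=\frac12$, then, with $C$ depending only on the family and on $K$,
		\begin{equation*}
			\|\theta(n)-\theta^*\|=\mathcal O\left(\exp\left(-\frac{n}{C(1+\sqrt L/c)}\right)\right).
		\end{equation*}
		\item If $0<\alpha<\frac12$, then
		\begin{equation*}
			\|\theta(n)-\theta^*\|=\mathcal O\left(n^{-\frac{2\alpha}{1-2\alpha}}\right),\qquad
			\R(\theta(n))-\R(\theta^*)=\mathcal O\left(n^{-\frac{2}{1-2\alpha}}\right),
		\end{equation*}
		and $\|\nR(\theta(n))\|=\mathcal O\big(n^{-\frac{2-2\alpha}{1-2\alpha}}\big)$.
	\end{itemize}
	\label{rates_th}
\end{theorem}
\begin{proof}
	The proof is in appendix \ref{appendix_momentum}.
\end{proof}

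When the inequality holds on all of $S$, the bound is not asymptotic.

\begin{corollary}
	Under the assumptions of theorem \ref{complexity_th}, suppose that $\|\nR\|\geq c\,(\R-\inf\R)^{1/2}$ on $S$. Then for every $j\geq1$ we have $\R(\theta_j)-\inf\R\leq4^{-j}\epsilon_0^2/c^2$, and $\theta_j$ is obtained after at most
	\begin{equation*}
		C\left(J+j\,\frac{\sqrt L}{c}\right)
	\end{equation*}
	gradient evaluations, where $C$ depends only on the family and on $K$.
	\label{pl_cor}
\end{corollary}
\begin{proof}
	The proof is in appendix \ref{appendix_momentum}.
\end{proof}

We now present the main steps. Tameness enters only through the following property.

\begin{definition}[Virial property]
	Let $B\geq1$ be an integer. Consider a function $G=\R+\frac\omega2\|\cdot-\bar x\|^2+\gamma$ with $\omega\geq0$, $\bar x\in\Rb^N$, $\gamma\in\Rb$, a set $\Omega=\{y\in K:\|y-x\|\leq r\}$ with $x\in K$, $r>0$, and a scale $\delta>0$. A level $t\in G(\Omega)$ is \emph{$\delta$-regular} if there is a $B$-Lipschitz field $X:\Omega\to\Rb^N$ such that
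	\begin{equation}
		\|X\|\leq Br \qquad\text{and}\qquad X\cdot\nabla G\geq\delta-B|G-t| \qquad\text{on }\Omega.
		\label{virial_field}
	\end{equation}
	The other levels of $G(\Omega)$ are \emph{$\delta$-exceptional}. We say that $\R$ has the virial property on $K$ with constant $B$ if, for all such $G$, $\Omega$ and $\delta$, the $\delta$-exceptional levels are covered by $B$ intervals of length $\delta$.
	\label{virial_def}
\end{definition}

A sum of anchors is a single anchor plus a constant, so every function $G$ met by the algorithm has this form. The first lemma is the discrete counterpart of the conservation of energy.

\begin{lemma}
	Consider a run whose iterations $0,\dots,n$ pass the tests \eqref{tests}. Then
	\begin{equation*}
		G(z_{n+1})\leq G(y_n)\leq G(z_n) \qquad\text{and}\qquad \|v_{n+1}\|^2\leq11\,\big(G(z_0)-G(z_{n+1})\big).
	\end{equation*}
	Moreover, an iteration passes the tests whenever $\nabla G$ is $\eta^{-2}$-Lipschitz on a convex set containing its trial points.
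	\label{energy_lemma}
\end{lemma}
\begin{proof}
	The bisection gives $G(y_n)\leq G(z_n)$, and the first test gives $G(z_{n+1})\leq G(y_n)$. By the choice of $z_{n+1}$, both $p_n$ and $\frac{\eta^2}2\|g_n\|^2$ are at most $G(z_n)-G(z_{n+1})$. With the second test, we get
	\begin{equation*}
		\|v_{n+1}\|^2=\|v_n\|^2+2\eta\,g_n\cdot v_n+\eta^2\|g_n\|^2\leq\left(1+\frac1T\right)\|v_n\|^2+4\big(G(z_n)-G(z_{n+1})\big).
	\end{equation*}
	We iterate from $v_0=0$ and use $4(1+1/T)^T\leq 11$.

	Under the Lipschitz condition, the first test is the descent lemma. For the second, let $[a,b]$ be the last interval of the bisection. Since $\psi'$ is $\|v_n\|^2$-Lipschitz,
	\begin{equation*}
		0\leq\frac{\psi(b)-\psi(a)}{b-a}\leq\psi'(a)+\frac{b-a}{2}\|v_n\|^2\leq-\eta\,g_n\cdot v_n+p_n+\frac{\|v_n\|^2}{2T}. \qedhere
	\end{equation*}
\end{proof}

The second lemma is the discrete form of \eqref{virial_ode}. It says that a run with a small gain must have started at an exceptional level.

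\begin{lemma}
	Let $G$, $\Omega$, $r$ and $B$ be as in definition \ref{virial_def}. Consider a complete run that passes the tests, with all $y_n\in\Omega$ and with gain $d$. If $w\geq d$ and $w\geq r^2/(\eta T)^2$, then the level $G(z_0)$ is $40Bw$-exceptional.
	\label{virial_lemma}
\end{lemma}
\begin{proof}
	Suppose that $t=G(z_0)$ is $\delta$-regular, with field $X$. Put $\nu=\max_{n\leq T}\|v_n\|$. Lemma \ref{energy_lemma} gives $\nu^2\leq11w$ and $|G(y_n)-t|\leq w$. By \eqref{run},
	\begin{equation*}
		\|y_{n+1}-y_n\|\leq\eta\|v_{n+1}\|+\eta\max\big(\|v_n\|,\|v_{n+1}-v_n\|\big)\leq3\eta\nu.
	\end{equation*}
	Since $\eta g_n=v_{n+1}-v_n$ and $v_0=0$, a summation by parts gives
	\begin{equation*}
		\eta\sum_{n=0}^{T-1}X(y_n)\cdot g_n=X(y_{T-1})\cdot v_T-\sum_{n=1}^{T-1}\big(X(y_n)-X(y_{n-1})\big)\cdot v_n\leq Br\nu+3BT\eta\nu^2.
	\end{equation*}
	By \eqref{virial_field}, the left hand side is at least $\eta T(\delta-Bw)$. Hence $\delta\leq(1+\sqrt{11}+33)Bw<40Bw$.
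\end{proof}

During one call of $\Desc$, the function $G$ and the ball do not change, and the level only decreases. Each exceptional band is therefore crossed once. This leads to the third lemma.

\begin{lemma}
	Suppose that $\R$ has the virial property on $K\supset S$ with constant $B$. Let $x\in S$ and $k\geq1$. Then $\Desc(\R,x,\epsilon,(k\eta\epsilon)^2,0)$ returns, or meets a failed test, after at most $C_Bk$ gradient evaluations, where
	\begin{equation*}
		C_B=\sum_{i\geq0}(81B^2)^{i+1}(2i+7)\,2^{\,i+5-i(i+1)/2}<+\infty.
	\end{equation*}
	\label{call_lemma}
\end{lemma}
\begin{proof}
	The proof is in appendix \ref{appendix_momentum}.
\end{proof}

\begin{remark}
	The number of calls grows at most exponentially with the depth, at a rate that the algorithm does not know. The choice $\Delta'=\Delta/4^{i+2}$ makes the length of the runs decay faster than any exponential. This is why $B$ is not a hyperparameter and why no logarithm multiplies the number of gradients.
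\end{remark}

\section{Analysis of Tame Functions}
\label{analysis_tame}

This section provides the vector fields. Only $C^1$ regularity is needed here.

\begin{theorem}
	Let $(\R_p)_{p\in\mathcal P}$ be tame on $K$. There is $B$ such that every $\R_p$ has the virial property on $K$ with constant $B$.
	\label{virial_th}
\end{theorem}
\begin{proof}
	The proof is in appendix \ref{appendix_tame}.
\end{proof}

\begin{remark}
	The natural candidate $X=\delta\nabla G/\|\nabla G\|^2$ does not work, because its direction changes abruptly across a narrow valley. For $G(x_1,x_2)=x_1+\Lambda(x_2-x_1^2)^2$ its Lipschitz constant blows up with $\Lambda$. The field $X=\delta(1,2x_1)$, which slides along the valley, satisfies $X\cdot\nabla G=\delta$ for every $\Lambda$.
\end{remark}

Such sliding fields come from Lipschitz stratifications, introduced by Mostowski \cite{Mostowski} and extended in \cite{Par88,Par94,NguyenValette}. They have been used for subgradient sequences in \cite{LaiSong}. We need the version with uniform constants due to Halupczok and Yin.

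Consider closed sets $\emptyset=A^{-1}\subset A^0\subset\dots\subset A^{M-1}=A\subset\Rb^M$ such that each \emph{skeleton} $A^j\setminus A^{j-1}$ is empty or a $C^1$ submanifold of dimension $j$. For $a$ in this skeleton, put $j(a)=j$ and let $P_a$ be the orthogonal projection onto its tangent space at $a$. A \emph{chain} of $a$ is built as follows. Put $a_0=a$. If $A^{j(a_l)-1}$ is non-empty, let $a_{l+1}$ be one of its points nearest to $a$, and put $d_{l+1}=\|a-a_{l+1}\|$. Otherwise put $d_{l+1}=+\infty$ and stop. Thus $0<d_1\leq d_2\leq\cdots$. Write $\Pi_0=I$ and $\Pi_l=P_{a_1}\cdots P_{a_l}$.

\begin{theorem}[{\cite[Theorem 1.3.5]{HY}}]
	In a polynomially bounded o-minimal structure, consider a definable family of closed sets $A\subset\Rb^M$ of dimension $M-1$. There are definable families $A^j$ as above and one constant $C_0$ such that, for every member of the family and every chain,
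	\begin{align}
		\|(I-P_a)\Pi_l\|&\leq C_0\,\frac{d_1}{d_{l+1}} &&\text{for } l\geq1, \label{m1}\\
		\|(P_a-P_b)\Pi_l\|&\leq C_0\,\frac{\|a-b\|}{d_{l+1}} &&\text{for } l\geq0, \label{m2}
	\end{align}
	where $b$ is any point of the skeleton of $a$ with $\|a-b\|\leq d_1$.
	\label{HY_th}
\end{theorem}

This is condition (3) of Definition 1.3.3 in \cite{HY}, with $c=2$, restricted to chains of nearest points.

Let $e$ be the last basis vector of $\Rb^M$. We call $a\cdot e$ the \emph{height} of $a$, and we say that $a\in A$ is \emph{flat} if $\|P_ae\|<\frac12$. In the next two lemmas, the family is the one of theorem \ref{HY_th} and the constants are the same for all its members. The first lemma is a quantitative Sard theorem.

\begin{lemma}
	Let $E$ be the set of heights of the flat points in $A\cap([-1,1]^{M-1}\times\Rb)$. Then $E$ is the union of a bounded number of points and of intervals of length at most $2M$.
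	\label{sard_lemma}
\end{lemma}

The second one adapts the extension argument of Mostowski and Parusi\'nski \cite{Mostowski,Par88}. We include its proof in order to follow the constants.

\begin{lemma}
	There is $\Lambda$ with the following property. Suppose that no flat point has its height in $[u_0-M,u_0+M]$. Then there is a $\Lambda$-Lipschitz field $\xi:\Rb^M\to\Rb^M$ with $\|\xi\|\leq\Lambda$ and $\xi\cdot e=1$, such that $P_a\xi(a)=\xi(a)$ for all $a\in A$ with $|a\cdot e-u_0|\leq1$.
	\label{lift_lemma}
\end{lemma}

Both lemmas are proved in appendix \ref{appendix_tame}. We apply them, after rescaling, to the union of the graph of $(y,t)\mapsto G(y)-t$ and the graph of the zero function, with $t$ as the height. A Lipschitz field tangent to both sheets must have nearly equal values where the sheets are close. This gives \eqref{virial_field}. Estimates of this type for a fixed subanalytic function appear in \cite{Par94}.

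\section{Discussion on the hyperparameters and the constants}
\label{hyperparameters}

The only hyperparameter is $\eta_{init}$. For a given $L$, overestimating it costs the additive term $J$. It remains to count the function values and the memory.

\begin{theorem}
	Under the assumptions of theorem \ref{complexity_th}, put $\bar k=1+6\sqrt{L(\R(\theta_{j-1})-\R(\theta_j))}/\epsilon_j$. During the stage $j$, each iteration \eqref{run} uses one gradient and at most $7+\log_2\bar k$ new values of $\R$. At most $1+\sqrt{1+2\log_2\bar k}$ anchors are active at the same time.
	\label{values_th}
\end{theorem}
\begin{proof}
	The proof is in appendix \ref{appendix_complexity}.
\end{proof}

\begin{remark}
	A convex function has the virial property with $B=2$ in every dimension. Indeed, let $y^*$ minimize $G$ on $\Omega$ and take $X(y)=y-y^*$. Then $X\cdot\nabla G\geq G-G(y^*)$, so all levels $t\geq G(y^*)+\delta$ are $\delta$-regular. Theorem \ref{complexity_th} uses tameness only through $B$, so it also holds for convex functions, with an absolute constant. By the lower bound of \cite{CarmonII} for deterministic methods, its exponent cannot be improved on the class of functions with virial constant $2$. We do not claim that it is optimal on a fixed tame family.
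\end{remark}

The results have three limits. First, $B$ comes from theorem \ref{HY_th}, and we have no bound on it in terms of $N$ and the description of $\R$. Some dependence on the family must be expected from \cite{CarmonI,Yue}. For a fixed network and a fixed ball of parameters, $B$ is the same for all data sets of a given size in a given box, however ill-conditioned they are. Second, the anchors are essential to our proof, which says nothing about the plain heavy ball recursion. With constant coefficients, that recursion fails to accelerate even on strongly convex functions \cite{GTD}. Third, the work is theoretical, and we report no experiments.

\section{Conclusion}

Tameness is usually invoked only to obtain the Lojasiewicz inequality, which gives the rates of GD. It also provides Lipschitz descent fields at all but a few bands of levels, and these fields play the role that the direction to the minimum plays in convex analysis. Momentum benefits from them without computing them, and nested anchors handle the remaining levels. The resulting adaptive method has the convex complexity $\sqrt{L\Delta_0}/\epsilon$ and the accelerated Lojasiewicz rates on non-convex local smooth functions. We leave two questions open: whether $B$ is moderate for usual architectures, and whether the same exponents hold without anchors.

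\newpage
\appendix

\section{Algorithms}
\label{appendix_algorithms}

The time step $\eta$ is shared by all calls. The instruction \textbf{fail} interrupts all pending calls of $\Desc$.

\begin{algorithm}[ht]
	\caption{Anchored Momentum}
	\begin{algorithmic}
		\REQUIRE $\theta_0$ with $\nR(\theta_0)\neq0$, and $\eta_{init}>0$.
		\STATE $\theta\leftarrow\theta_0$, \ $\eta\leftarrow\eta_{init}$, \ $\epsilon\leftarrow\|\nR(\theta_0)\|$
		\FOR{$j=1,2,\dots$}
		\STATE $\epsilon\leftarrow\epsilon/2$, \ $k\leftarrow1$
		\REPEAT
		\STATE $y\leftarrow\Desc(\R,\theta,\epsilon,(k\eta\epsilon)^2,0)$
		\IF{the call failed}
		\STATE $\eta\leftarrow\eta/2$
		\ELSE
		\STATE $\theta\leftarrow y$, \ $k\leftarrow2k$
		\ENDIF
		\UNTIL{the call returned and $\|\nR(\theta)\|\leq\epsilon$}
		\STATE $\theta_j\leftarrow\theta$
		\ENDFOR
	\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
	\caption{$\Desc(F,x,\epsilon,\Delta,i)$}
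	\begin{algorithmic}
		\STATE define $G$, $\Delta'$ and $T$ by \eqref{parameters}, and set $z\leftarrow x$
		\LOOP
		\STATE $t\leftarrow G(z)$, \ $v\leftarrow0$
		\FOR{$n=0,\dots,T-1$}
		\STATE $p\leftarrow\max(0,G(z)-G(z-\eta v))$, \ $\beta\leftarrow0$
		\FOR{$l=1,\dots,\lceil\log_2T\rceil$}
		\STATE \textbf{if} $G(z-(\beta+2^{-l})\eta v)\leq G(z)-(\beta+2^{-l})p$ \textbf{then} $\beta\leftarrow\beta+2^{-l}$
		\ENDFOR
		\STATE $y\leftarrow z-\beta\eta v$, \ $g\leftarrow\nabla G(y)$
		\STATE \textbf{if} $y$ satisfies \eqref{exit} \textbf{then return} $y$
		\STATE \textbf{if} one of the tests \eqref{tests} is violated \textbf{then fail}
		\STATE $z\leftarrow$ the better of $y-\eta^2g$ and $z-\eta v$ for $G$
		\STATE $v\leftarrow v+\eta g$
		\ENDFOR
		\STATE \textbf{if} $t-G(z)<\Delta'$ \textbf{then} $z\leftarrow\Desc(G,z,\epsilon/2,\Delta',i+1)$
		\ENDLOOP
	\end{algorithmic}
\end{algorithm}

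\section{Momentum proofs}
\label{appendix_momentum}

We first collect the invariants of the recursion. We then prove lemma \ref{call_lemma}, theorems \ref{complexity_th} and \ref{rates_th}, and corollary \ref{pl_cor}.

\begin{lemma}
	Consider a call of depth $0$ as in lemma \ref{call_lemma}, up to its first failed test if there is one. Let $\Desc(F,x,\epsilon,\Delta,i)$ be this call or one of its descendants.
	\begin{enumerate}
		\item The function $G$ is non-increasing along $z_0,y_0,z_1,y_1,\dots$ and from one round to the next. All these points satisfy $G\leq F(x)\leq\R(\theta_0)$ and lie in $S$.
		\item If one of these points $y$ does not satisfy \eqref{exit}, then $\|y-x\|<r$ and $\|\nabla G(y)\|>\epsilon/2$.
		\item The ratio $k_i=\sqrt\Delta/(\eta\epsilon)$ satisfies $k_i=2^{-i(i+1)/2}k$ and $k_i^2>\frac12$, and we have $T\leq2^{i+5}k_i$. The weights of the anchors in $G$ add up to at most $1/(3\eta^2)$.
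	\end{enumerate}
	\label{invariants}
\end{lemma}
\begin{proof}
	For the first point we use induction along the execution. Inside a run, monotonicity is lemma \ref{energy_lemma}. A recursive call does not increase $G$ plus a non-negative anchor that vanishes at its starting point, so it does not increase $G$. We conclude with $G(x)=F(x)$ and $\R\leq G$.

	For the second point, $G(y)\leq F(x)$ and $F(y)>F(x)-\Delta$ give $\frac\omega2\|y-x\|^2<\Delta$, that is $\|y-x\|<r$. Since $\omega r=\epsilon/2$ and $\|\nabla F(y)\|>\epsilon$, we get $\|\nabla G(y)\|>\epsilon/2$.

	For the third point, \eqref{parameters} gives $k_{i+1}=2^{-(i+1)}k_i$. A recursive call follows a complete run with gain $d<\Delta'$. The point $y_0$ of this run did not satisfy \eqref{exit}, so the second point and the first test give $d>\frac{\eta^2}{2}(\epsilon/2)^2$. Hence $k_{i+1}^2>\frac12$. Next, $T=\lceil2^{i+4}k_i\rceil\leq2^{i+5}k_i$. Finally, the weight at depth $i$ is $1/(8\eta^2k_i^2)\leq1/(4\eta^2)$, and it is at least four times the weight at depth $i-1$. The sum of the weights is therefore at most $1/(3\eta^2)$.
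\end{proof}

\begin{proof}[Proof of lemma \ref{call_lemma}]
	By lemma \ref{invariants} the depth is bounded. Consider a call of depth $i$. By downward induction on the depth, we may assume that its recursive calls end. Put $\Omega=\{y\in K:\|y-x\|\leq r\}$ and $B_1=81B^2$. By lemma \ref{invariants}, the points $y_n$ of every complete run lie in $\Omega$. By \eqref{parameters}, $r^2/(\eta T)^2\leq\Delta'$. We sort the complete runs of this call by their gain $d$.
	\begin{itemize}
		\item Suppose $w/2\leq d<w$, where $w=2^l\Delta'$ and $1\leq l\leq2i+4$. By lemma \ref{virial_lemma}, the starting level is $40Bw$-exceptional. For a given $l$, these levels lie in $B$ intervals of length $40Bw$. They are at least $w/2$ apart, because $G$ never increases. So there are at most $B(80B+1)\leq B_1$ such runs for each $l$.
		\item Suppose $d<\Delta'$. The starting level is $40B\Delta'$-exceptional, and a recursive call follows. If this call returns a point with $\|\nabla G\|\leq\epsilon/2$, that point satisfies \eqref{exit} by lemma \ref{invariants}, and the next run exits at once. If it returns any other point, it has decreased $G$ by at least $\Delta'$. So the starting levels of these runs are at least $\Delta'$ apart, and there are at most $B_1$ of them.
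		\item Suppose $d\geq2^{2i+4}\Delta'=\Delta$. Then $F(z_T)\leq G(z_T)\leq F(x)-\Delta$, and the next run exits at once. This happens at most once.
	\end{itemize}
	There is also at most one incomplete run. The call therefore ends after at most $B_1$ recursive calls and $B_1(2i+5)+2\leq B_1(2i+7)$ runs of its own.

	It follows that there are at most $B_1^i$ calls of depth $i$. Each of their runs uses at most $T\leq2^{i+5-i(i+1)/2}k$ gradients of $\R$, since one of them gives both $\nabla F$ and $\nabla G$. Summing over $i$ gives $C_Bk$.
\end{proof}

\begin{proof}[Proof of theorem \ref{complexity_th}]
	By theorem \ref{virial_th}, lemma \ref{call_lemma} applies with a constant $B$ that depends only on the family and on $K$. We bound the time step from below, then the cost of one stage, then the total cost.

	\medskip\noindent\emph{Part 1.} We show that \textbf{$\eta\geq1/(3\sqrt L)$ at all times}. Under \ref{local}, we first locate the trial points. The points $z_n$, $y_n$ and the centers of the anchors lie in $S$. Since $\inf\R\leq G\leq\R(\theta_0)$ along a run, lemma \ref{energy_lemma} gives $\eta\|v_n\|\leq\eta_{init}\sqrt{11\Delta_0}$. Lemma \ref{invariants} gives
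	\begin{equation*}
		\eta^2\|g_n\|\leq\eta_{init}^2\max_S\|\nR\|+\tfrac13\operatorname{diam}S.
	\end{equation*}
	So all trial points are within the distance \eqref{radius} of $S$.

	Under either assumption, $\nabla G$ is thus Lipschitz with constant $L+1/(3\eta^2)$ on a convex set containing the trial points. By lemma \ref{energy_lemma}, no test fails when $\eta^2\leq2/(3L)$. As $\eta_{init}\geq1/\sqrt L$, we always have $\eta\geq1/\sqrt{6L}\geq1/(3\sqrt L)$. In particular $\sum_jJ_j\leq J$.

	\medskip\noindent\emph{Part 2.} We bound \textbf{the cost of the stage $j$}. Consider a call of depth $0$ with parameters $\eta$ and $k>1$. An earlier call of the stage, with parameters $\eta'\geq\eta$ and $k/2$, returned without ending the stage. That call decreased $\R$ by at least $(k\eta\epsilon_j/2)^2$. Since $\R$ is bounded below and never increases, $k$ is bounded and the stage ends. With $D_j=\R(\theta_{j-1})-\R(\theta_j)$, every call of depth $0$ in the stage satisfies
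	\begin{equation}
		k\leq1+\frac{2\sqrt{D_j}}{\eta\epsilon_j}.
		\label{k_bound}
	\end{equation}
	While $\eta$ keeps the same value, $k$ doubles from one call to the next. The sum of $k$ over these calls is thus at most twice the right hand side of \eqref{k_bound}. The stage uses $J_j+1$ values of $\eta$, whose inverses add up to at most $6\sqrt L$. By lemma \ref{call_lemma}, its cost is at most
	\begin{equation*}
		C_B\left(2(J_j+1)+\frac{24\sqrt{LD_j}}{\epsilon_j}\right).
	\end{equation*}
	This proves \eqref{stage_cost}.

	\medskip\noindent\emph{Part 3.} We \textbf{sum over the stages} $j\leq m=\lceil\log_2(\epsilon_0/\epsilon)\rceil$. We have $\sum_{j\leq m}1/\epsilon_j\leq4/\epsilon$, $D_j\leq\Delta_0$ and $m\leq2\epsilon_0/\epsilon$. The descent lemma applies between $\theta_0$ and $\theta_0-\nR(\theta_0)/L$, because $1/L\leq\eta_{init}^2$. It gives
	\begin{equation}
		\epsilon_0^2\leq2L\Delta_0.
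		\label{eps0}
	\end{equation}
	So $m\leq3\sqrt{L\Delta_0}/\epsilon$, and the second claim follows after enlarging $C$.
\end{proof}

\begin{proof}[Proof of theorem \ref{rates_th}]
	We estimate the displacement during a stage, deduce convergence, and then convert stages into gradient evaluations. The sequence $\R(\theta_j)$ decreases to a limit $\R^*$. Put $e_j=\R(\theta_j)-\R^*$, so that $D_{j+1}\leq e_j$.

	\medskip\noindent\emph{Part 1.} We bound \textbf{the length of a stage}. For $j$ large, no test fails any more and $\eta$ is constant. A call of depth $0$ in the stage $j+1$ has weight $\omega=1/(8\eta^2k^2)$. By lemma \ref{invariants}, its input $x$ and its output $y$ satisfy $\frac\omega2\|y-x\|^2\leq\R(x)-\R(y)\leq e_j$. Hence $\|y-x\|\leq4\eta k\sqrt{e_j}$. Summing over the doubling values of $k$ with \eqref{k_bound}, we get
	\begin{equation}
		\|\theta_{j+1}-\theta_j\|\leq8\eta\sqrt{e_j}+\frac{32\,e_j}{\epsilon_j}.
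		\label{length}
	\end{equation}

	\medskip\noindent\emph{Part 2.} We show that \textbf{$(\theta_j)$ converges}. Its cluster points form a compact subset of $S$. They are critical and have the value $\R^*$. Cover them by finitely many open sets on which \eqref{loj} holds, and let $\alpha$ and $c$ be the smallest of the corresponding coefficients. For $j$ large, $\theta_j$ lies in one of these sets and $e_j\leq1$. Since $\|\nR(\theta_j)\|\leq\epsilon_j$, this gives
	\begin{equation}
		e_j\leq(\epsilon_j/c)^{\frac1{1-\alpha}}.
		\label{e_bound}
	\end{equation}
	As $\alpha\leq\frac12$, inequality \eqref{length} gives $\|\theta_{j+1}-\theta_j\|=\mathcal O(\epsilon_j^{\alpha/(1-\alpha)})$. This bound is geometric. So the sequence has finite length, it converges to a critical point $\theta^*$, and
	\begin{equation}
		\|\theta_j-\theta^*\|=\mathcal O\left(\epsilon_j^{\frac\alpha{1-\alpha}}\right).
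		\label{theta_bound}
	\end{equation}
	Now that $\theta^*$ is the only cluster point, the same argument proves \eqref{e_bound} and \eqref{theta_bound} for any Lojasiewicz coefficients at $\theta^*$.

	\medskip\noindent\emph{Part 3.} We derive \textbf{the rates}. Let $n_j$ be the number of gradients used to obtain $\theta_j$, so that $\theta(n)=\theta_j$ for $n_j\leq n<n_{j+1}$. By \eqref{stage_cost} and \eqref{e_bound}, for $j$ large,
	\begin{equation*}
		n_{j+1}-n_j\leq C\left(1+2\sqrt L\;c^{-\frac1{2-2\alpha}}\,\epsilon_j^{-\frac{1-2\alpha}{2-2\alpha}}\right).
	\end{equation*}
	If $\alpha=\frac12$, then $n<n_{j+1}\leq2C(1+\sqrt L/c)\,j+\mathcal O(1)$. Since \eqref{theta_bound} reads $\|\theta_j-\theta^*\|=\mathcal O(2^{-j})$, the exponential rate follows. If $\alpha<\frac12$, the costs are bounded by an increasing geometric sequence, so $n<n_{j+1}=\mathcal O\big(\epsilon_j^{-\frac{1-2\alpha}{2-2\alpha}}\big)$. Hence $\epsilon_j=\mathcal O\big(n^{-\frac{2-2\alpha}{1-2\alpha}}\big)$, which bounds the gradient. Inserting this in \eqref{e_bound} and \eqref{theta_bound} gives the other two rates.
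\end{proof}

\begin{proof}[Proof of corollary \ref{pl_cor}]
	For every $j\geq0$, the PL inequality gives $\R(\theta_j)-\inf\R\leq\epsilon_j^2/c^2$. Hence $\sqrt{D_j}/\epsilon_j\leq2/c$, and the stage $j$ costs at most $C(1+J_j+2\sqrt L/c)$. Moreover $c^2\Delta_0\leq\epsilon_0^2\leq2L\Delta_0$ by \eqref{eps0}, so $1\leq\sqrt{2L}/c$. It remains to sum over the stages.
\end{proof}

\section{Geometric proofs}
\label{appendix_tame}

We prove the two lemmas of section \ref{analysis_tame}, and then theorem \ref{virial_th}.

\begin{proof}[Proof of lemma \ref{sard_lemma}]
	The flat points form a definable family. By definable choice, there is a map $u\in E\mapsto a(u)=(\zeta(u),u)$, definable jointly in $u$ and in the parameter of the family, such that $a(u)$ is flat and $\zeta(u)\in[-1,1]^{M-1}$. By $C^1$ cell decomposition \cite{DriesMiller}, $E$ splits into a uniformly bounded number of points and open intervals, such that on each interval the curve $a$ is $C^1$, stays in one skeleton, and has monotone coordinates.

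	On such an interval, $a'(u)$ is tangent to the skeleton. Therefore
	\begin{equation*}
		1=a'(u)\cdot e=a'(u)\cdot P_{a(u)}e\leq\tfrac12\|a'(u)\|,
	\end{equation*}
	which implies $\|\zeta'(u)\|\geq1$. The length of the interval is thus at most the length of the curve $\zeta$. This is at most $2(M-1)$, because each coordinate of $\zeta$ is monotone with values in $[-1,1]$.
\end{proof}

\begin{proof}[Proof of lemma \ref{lift_lemma}]
	Put $W_j=\{a\in\Rb^M:|a\cdot e-u_0|\leq M-j\}$. For $j=-1,0,\dots,M-1$, we construct a bounded Lipschitz field $\xi$ on $\Rb^M$ with $\xi\cdot e=1$ that is tangent on $A^j\cap W_j$, meaning that $P_a\xi(a)=\xi(a)$ there. All its bounds will depend only on $C_0$ and $M$, and $C$ denotes any such constant. The case $j=M-1$ is the lemma. For $j=-1$ we take $\xi=e$.

	Suppose that $\xi$ has been built for $j-1$. For $a\in A^j\cap W_j$, put
	\begin{equation*}
		\sigma(a)=(I-P_a)\xi(a),\qquad \rho(a)=\min\big(1,\dist(a,A^{j-1})\big).
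	\end{equation*}
	Both vanish on $A^{j-1}\cap W_j$. We first estimate the normal part $\sigma$, and then remove it.

	\medskip\noindent\emph{Part 1.} Let $a\in(A^j\setminus A^{j-1})\cap W_j$. Take a chain of $a$, and let $m\geq0$ be the first index with $d_{m+1}\geq1$. The points $a_1,\dots,a_m$ lie in $A^{j-1}\cap W_{j-1}$, so $\xi$ is tangent at them. This gives the telescoping identity
	\begin{equation*}
		\xi(a)=\sum_{l=0}^m\Pi_lw_l,\qquad w_l=\xi(a_l)-\xi(a_{l+1})\ \text{ for } l<m,\qquad w_m=\xi(a_m).
	\end{equation*}
	We have $\|w_l\|/d_{l+1}\leq C$ for all $l\leq m$. For $l<m$ this follows from $\|a_l-a_{l+1}\|\leq2d_{l+1}$, and for $l=m$ from the bound on $\xi$. We apply \eqref{m1} and \eqref{m2} term by term. For every $b\in A^j\cap W_j$ with $\|a-b\|<\rho(a)$, which forces $b$ to lie in the skeleton of $a$, we obtain
	\begin{equation}
		\|\sigma(a)\|\leq C\rho(a),\qquad \|(P_a-P_b)\xi(a)\|\leq C\|a-b\|,\qquad \|P_a-P_b\|\leq C\,\frac{\|a-b\|}{\rho(a)}.
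		\label{three}
	\end{equation}
	In the first inequality, the term $l=0$ is bounded directly by $\|w_0\|\leq C\rho(a)$, and the other terms are present only when $d_1=\rho(a)<1$. The third inequality is \eqref{m2} with $l=0$.

	\medskip\noindent\emph{Part 2.} No point of $A^j\cap W_j$ is flat. On this set we can therefore define
	\begin{equation*}
		Q_aw=w-(w\cdot e)\,\frac{P_ae}{\|P_ae\|^2},\qquad \tilde\xi(a)=\xi(a)-Q_a\sigma(a).
	\end{equation*}
	We have $\|Q_a\|\leq3$, $\|Q_a-Q_b\|\leq C\|P_a-P_b\|$ and $Q_aw\cdot e=0$. So $\tilde\xi$ is bounded and $\tilde\xi\cdot e=1$. It is tangent, being the sum of $P_a\xi(a)$ and a multiple of $P_ae$.

	Let us check that $a\mapsto Q_a\sigma(a)$ is Lipschitz on $A^j\cap W_j$.
	\begin{itemize}
		\item If $\|a-b\|\geq\rho(a)$, then $\rho(b)\leq2\|a-b\|$. By the first inequality of \eqref{three}, both $Q_a\sigma(a)$ and $Q_b\sigma(b)$ have norm at most $C\|a-b\|$.
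		\item If $\|a-b\|<\rho(a)$, we write $\sigma(a)-\sigma(b)=(P_b-P_a)\xi(a)+(I-P_b)(\xi(a)-\xi(b))$. Then \eqref{three} gives
		\begin{equation*}
			\|Q_a\sigma(a)-Q_b\sigma(b)\|\leq\|Q_a-Q_b\|\,\|\sigma(a)\|+3\|\sigma(a)-\sigma(b)\|\leq C\|a-b\|.
		\end{equation*}
	\end{itemize}
	Finally, we extend each of the first $M-1$ coordinates of $\tilde\xi$ to $\Rb^M$ with the same bound and the same Lipschitz constant, by McShane's formula followed by a truncation. We keep the last coordinate equal to $1$. If $A^j\cap W_j$ is empty, we simply keep $\xi$. This completes the induction.
\end{proof}

\begin{proof}[Proof of theorem \ref{virial_th}]
	We encode all choices of $G$, $\Omega$ and $\delta$ in one definable family, discard the flat heights, and read the field $X$ on the lifted field $\xi$.

	\medskip\noindent\emph{Part 1.} We define \textbf{the family of sets}. Let $G$, $\Omega$, $x$, $r$ and $\delta$ be as in definition \ref{virial_def}, for the function $\R_p$. Put
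	\begin{equation*}
		O=\{w\in\Rb^N:\|w\|\leq1,\ x+rw\in K\},\qquad H(w)=\frac{G(x+rw)}{\delta}.
	\end{equation*}
	The set $O$ is compact and convex, with non-empty interior. For $\tau>0$ and $M=N+2$, define
	\begin{equation*}
		A=\big\{(w,s,u)\in O\times\Rb\times\Rb:\ s=0\ \text{ or }\ s=\tau(H(w)-u)\big\}\subset\Rb^M.
	\end{equation*}
	These sets are closed, have dimension $M-1$, and form one definable family with parameter $(p,\omega,\bar x,\gamma,x,r,\delta,\tau)$. We apply theorem \ref{HY_th} and lemmas \ref{sard_lemma} and \ref{lift_lemma} to it. Their constants do not depend on the parameter. Given the other parameters, we now fix $\tau$ so small that $\tau H$ is $1$-Lipschitz on $O$ and
	\begin{equation}
		\tau\left(\max_OH-\min_OH+M\right)\leq1.
		\label{tau}
	\end{equation}

	\medskip\noindent\emph{Part 2.} We define \textbf{the discarded levels}. Let $E'$ be the set of reals at distance at most $M$ from the set $E$ of lemma \ref{sard_lemma}. It is covered by a uniformly bounded number $B_0$ of intervals of length $1$. Let $u_0\in H(O)\setminus E'$. By \eqref{tau}, every point of $A$ with height in $[u_0-M,u_0+M]$ has its first $M-1$ coordinates in $[-1,1]$. Its height is not in $E$, so it is not flat. Lemma \ref{lift_lemma} therefore provides a field $\xi=(\xi_w,\xi_s,1)$.

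	\medskip\noindent\emph{Part 3.} We prove \textbf{the virial inequality}. For $w\in O$ and $|u-u_0|\leq1$, consider the two points of $A$
	\begin{equation*}
		a=(w,0,u),\qquad b=b(w,u)=\big(w,\tau(H(w)-u),u\big).
	\end{equation*}
	Suppose first that $H(w)\neq u$. Near $a$, the set $A$ is contained in the hyperplane $\{s=0\}$. Near $b$, it is contained in the $C^1$ hypersurface $\{s=\tau(H(w)-u)\}$. Since $\xi$ is tangent to the skeletons, which are submanifolds contained in $A$, we get
	\begin{equation*}
		\xi_s(a)=0,\qquad \xi_s(b)=\tau\big(\nabla H(w)\cdot\xi_w(b)-1\big).
	\end{equation*}
	On the other hand, $|\xi_s(b)-\xi_s(a)|\leq\Lambda\|b-a\|=\Lambda\tau|H(w)-u|$. The factor $\tau$ cancels, and we obtain
	\begin{equation}
		\big|\nabla H(w)\cdot\xi_w(b(w,u))-1\big|\leq\Lambda\,|H(w)-u|.
		\label{log_estimate}
	\end{equation}
	By continuity in $u$, this also holds when $H(w)=u$.

	Put $t=\delta u_0$ and $X(x+rw)=r\,\xi_w(b(w,u_0))$ for $w\in O$. Then $\|X\|\leq\Lambda r$. The field $X$ is $2\Lambda$-Lipschitz on $\Omega$, because $\tau H$ is $1$-Lipschitz. Since $\nabla H(w)=r\nabla G(x+rw)/\delta$, multiplying \eqref{log_estimate} by $\delta$ gives
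	\begin{equation*}
		X\cdot\nabla G\geq\delta-\Lambda|G-t|\qquad\text{on }\Omega.
	\end{equation*}
	Take an integer $B\geq\max(B_0,2\Lambda,1)$. Every level of $G(\Omega)$ outside $\delta E'$ is then $\delta$-regular, and $\delta E'$ is covered by $B$ intervals of length $\delta$.
\end{proof}

\section{Complexity proof}
\label{appendix_complexity}

\begin{proof}[Proof of theorem \ref{values_th}]
	By \eqref{k_bound} and $\eta\geq1/(3\sqrt L)$, every call of depth $0$ in the stage has $k\leq\bar k$. By lemma \ref{invariants}, its runs at depth $i$ have length $T\leq2^{i+5-i(i+1)/2}k\leq32k$. As $k$ is a power of two, a bisection uses at most $5+\log_2k$ values. An iteration needs two more values, at $z_n-\eta v_n$ and at $y_n-\eta^2g_n$, while those at $z_n$ and $y_n$ are already known. This gives the first bound.

	A call of depth $i$ exists only if $2^{-i(i+1)}k^2>\frac12$, which implies $i^2\leq1+2\log_2\bar k$. Such a call has $i+1$ active anchors, which gives the second bound.
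\end{proof}

\end{document}
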